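\documentclass[11pt]{report}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}

\title{Multidimensional scaling: Arbitrary measures and convex curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical multidimensional scaling (MDS) draws a metric space in Euclidean space, and the drawing depends on the measure from which the space is sampled. We determine all planar MDS drawings of the geodesic circle, up to linear maps. For every probability measure not carried by a closed half circle, the drawing is a closed convex curve, traversed once. The eigenvalues, ordered by absolute value, always have the signs $+,+,-,-,+,+,\ldots$. Conversely, we solve a Minkowski-type problem: every closed convex curve around the origin is a linear image of the drawing of a measure with a double top eigenvalue, and this measure is unique up to isometry. We then show that the circle is the only closed connected Riemannian manifold on which a fixed number of MDS coordinates is injective for every smooth positive density. Finally, we give sharp bounds for the infinite MDS embedding of a round sphere whose measure is comparable to its antipodal image. These results answer a question of Kassab on non-uniform measures.
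\end{abstract}

\chapter{Introduction}

Classical multidimensional scaling (MDS) turns a table of distances into a picture. It squares and centers the distances, diagonalizes the result, and uses the eigenvectors of the $m$ largest positive eigenvalues as coordinates in $\R^m$. For Euclidean distances this is principal component analysis. The method is also routinely applied to geodesic distances, for instance in Isomap~\cite{isomap}. Negative eigenvalues then appear and are discarded, and the optimality property of MDS does not guarantee that the picture has the shape of the space.

Kassab~\cite{kassab} and Adams, Blumstein and Kassab~\cite{abk} extended MDS to metric measure spaces $(X,d,\mu)$, obtaining maps $f_m\colon X\to\R^m$ that describe the MDS of large samples from $\mu$. Their motivating example is the geodesic circle $S^1$ with the uniform measure. Its eigenvalues are $(-1)^{k+1}/k^2$, each of multiplicity two, and $f_2(\theta)=\sqrt2(\cos\theta,\sin\theta)$. The conclusion of~\cite{kassab} asks what happens on the circle and on spheres when the measure is not uniform, and singles out the circle whose halves have masses $\frac23$ and $\frac13$. It also draws attention to the matching between positive and negative eigenvalues.

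The questions of~\cite{kassab} on convergence and on uniform spheres have since been answered~\cite{kst,lm}. The explicit computations for spheres rely on a transitive symmetry group, which a non-uniform measure destroys. Since data are rarely uniform, a basic question remains: which features of an MDS picture belong to the space, and which belong to the sampling? We prove the following. A \emph{convex body} is a compact convex subset of $\R^2$ with nonempty interior.

\begin{main}\leavevmode
\begin{enumerate}[(a)]
\item Let $\mu$ be a Borel probability measure on $S^1$ whose support is not contained in a closed half circle. Then $f_2$ is a homeomorphism from $S^1$ onto the boundary of a convex body with the origin in its interior, and it does not decrease the length of any arc.
\item Let $\Omega$ be a convex body with the origin in its interior. There is a probability measure on $S^1$, unique up to isometries of $S^1$, whose two largest MDS eigenvalues are positive and equal, and for which $f_2(S^1)$ is the image of $\partial\Omega$ under an invertible linear map.
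\item Let $M$ be a closed connected Riemannian manifold of dimension at least two. For every $m$ there is a smooth positive probability density on $M$ for which $f_m$ is not injective.
\end{enumerate}
\end{main}

These are Theorems~\ref{thm:convex}, \ref{thm:minkowski} and~\ref{thm:only}. The hypothesis in (a) only excludes supports that are isometric to subsets of a line. No density, symmetry, spectral gap or large sample size is assumed. In particular, (a) is an exact statement about the usual matrix algorithm on a finite set of points. By (b), convexity is the only affine property of the curve that survives all changes of the measure. By (c), no other closed manifold has a guarantee like (a), however many coordinates are used.

Behind (a) is an oscillation theorem for the whole spectrum (Theorem~\ref{thm:osc}). For every measure on the circle, the nonzero eigenvalues come in pairs of alternating sign, and the eigenfunctions of the $k$th pair have exactly $2k$ zeros. We also compute the $\frac23$--$\frac13$ example explicitly (Proposition~\ref{prop:example}).

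On spheres, the failure in (c) can be repaired by keeping all coordinates. If $\mu$ and its antipodal image agree within a factor $a$, then the MDS map $f$ into $\ell^2$ satisfies
\[
a^{-1/2}\,\pi\, d(x,y)\le\|f(x)-f(y)\|^2\le a^{1/2}\,\pi\, d(x,y)
\]
on the support of $\mu$, in every dimension, and both constants are sharp (Section~\ref{sec:spheres}).

Chapter~\ref{ch:related} discusses related work and Chapter~\ref{ch:prelim} collects preliminaries. We treat the circle in Chapter~\ref{ch:circle}, the realization of convex curves in Chapter~\ref{ch:real}, and higher dimensions in Chapter~\ref{ch:higher}. Chapter~\ref{ch:concl} lists open questions.

\chapter{Related Work}\label{ch:related}

\section{MDS of Metric Measure Spaces}

The closest results are those of Kroshnin, Stepanov and Trevisan~\cite{kst} and of Lim and M\'emoli~\cite{lm}. Both papers prove stability of MDS in the Gromov--Wasserstein distance, and both show that $\|f(x)-f(y)\|^2=\pi d(x,y)$ on a sphere with the uniform measure. The first also proves almost everywhere injectivity of the infinite MDS map under a trace class hypothesis, and asks when this map is a homeomorphism onto its image. Ma and Stepanov~\cite{ms} treat further symmetric spaces with their volume measures. Kroshnin, Ma and Stepanov~\cite{kms} show that the total numbers of positive and of negative eigenvalues are the same for all measures of full support. On the circle both numbers are infinite, and Theorem~\ref{thm:osc} shows that the order in which the signs occur is also independent of the measure.

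\section{Spectral Drawings of One-Dimensional Data}

Diaconis, Goel and Holmes~\cite{dgh} explain the horseshoes produced by MDS in a model with evenly spaced points on an interval. We share with them the standard step of turning an integral equation into a differential equation. Sorting points by their angle in a planar spectral drawing is an established method for recovering a cyclic order, both with graph Laplacians~\cite{coifman} and with MDS~\cite{liu}. Recanati, Kerdreux and d'Aspremont~\cite{rka} prove that the Laplacian version is exact for circulant matrices whose entries decrease with cyclic distance. Corollary~\ref{cor:cycle} gives exactness for MDS of geodesic distances with arbitrary spacing.

\section{Oscillation Theory and Convexity}

Counting the zeros of eigenfunctions by iterating a variation diminishing operator is a classical method of Sturm, Kellogg, and Gantmacher and Krein~\cite{gk}. Variation diminishing operators on the circle were studied by Mairhuber, Schoenberg and Williamson~\cite{msw}. We apply these ideas to the indefinite MDS operator, which turns out to diminish variation on functions of mean zero.

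Two known correspondences resemble part (b) of the Main Theorem. A curve parametrized by swept area solves a Hill equation $\gamma''=-k\gamma$; see~\cite{pinkall}. This gives existence in (b) for centrally symmetric bodies, but in general our equation is nonlocal. Lov\'asz~\cite{lovasz} showed that convex $3$-polytopes correspond to null spaces of Colin de Verdi\`ere matrices. Our existence proof deforms polygons and then passes to a limit, in the tradition of Alexandrov~\cite{alexandrov}.

\chapter{Preliminaries}\label{ch:prelim}

We recall the MDS operator, record how it depends on the measure, and collect some facts about sign changes.

\section{The MDS Operator}

Let $(X,d)$ be a compact metric space and $\mu$ a Borel probability measure on $X$, not necessarily of full support. As in~\cite{kassab}, put
\[
K_\mu(x,y)=-\tfrac12\Big(d^2(x,y)-\int d^2(x,z)\,\mu(dz)-\int d^2(z,y)\,\mu(dz)+\iint d^2\,d\mu\,d\mu\Big)
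\]
and $T_\mu u(x)=\int K_\mu(x,y)u(y)\,\mu(dy)$. We omit the subscript when it is clear. The operator $T$ is compact and self-adjoint on $L^2(\mu)$. The formula defines $Tu$ on all of $X$, and $T$ is bounded from $L^2(\mu)$ to $\Lip(X)$, uniformly in $\mu$. It annihilates constants, and its values have mean zero with respect to $\mu$. If $u$ has mean zero, then
\begin{equation}\label{eq:T}
Tu(x)=-\tfrac12\int d^2(x,y)u(y)\,\mu(dy)+\text{const}.
\end{equation}

We identify an eigenfunction $u$ for an eigenvalue $\eta\ne0$ with the Lipschitz function $\eta^{-1}Tu$ on $X$. This is the usual out-of-sample extension~\cite{bengio}. We list the nonzero eigenvalues, with multiplicity, as $\eta_1,\eta_2,\ldots$ with $|\eta_1|\ge|\eta_2|\ge\cdots$. We list the positive ones as $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_1,\phi_2,\ldots$. Finite lists are padded with zeros.

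\begin{definition}
The \emph{MDS maps} of $(X,d,\mu)$ are
\[
f_m=\big(\sqrt{\lambda_1}\phi_1,\ldots,\sqrt{\lambda_m}\phi_m\big)\quad\text{and}\quad f=\big(\sqrt{\lambda_1}\phi_1,\sqrt{\lambda_2}\phi_2,\ldots\big).
\]
\end{definition}

All our statements hold for every choice of the $\phi_j$. If $\mu$ is uniform on a finite set, then $f_m$ restricts on that set to the output of the classical matrix algorithm.

For a symmetric kernel $E$ we write $\delta E(x,y)=E(x,x)+E(y,y)-2E(x,y)$, so that $\delta K_\mu=d^2$. We will use the following consequence of Mercer's theorem. If $E$ is continuous and its operator on $L^2(\mu)$ is positive semi-definite, then $E(x,y)=\langle g(x),g(y)\rangle$ on $\supp\mu$ for a map $g$ into Hilbert space. In particular $E(x,x)\ge0$ and $\delta E(x,y)\ge0$ there.

\section{Dependence on the Measure}

\begin{lemma}\label{lem:cont}
The operator $T_\mu$ is compact on the H\"older space $C^{1/2}(X)$, where it has the same nonzero eigenvalues and algebraic multiplicities as on $L^2(\mu)$. If $\mu_i\to\mu$ weakly, then $T_{\mu_i}\to T_\mu$ in the operator norm of $C^{1/2}(X)$.
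\end{lemma}

\begin{proof}
Compactness holds because $T_\mu$ is bounded into $\Lip(X)$. The two operators are the compositions, in the two orders, of the natural map $C^{1/2}(X)\to L^2(\mu)$ and the integral operator $L^2(\mu)\to C^{1/2}(X)$. This gives the statement on eigenvalues.

If $\mu_i\to\mu$, then $K_{\mu_i}\to K_\mu$ uniformly. The functions $K_\mu(x,\cdot)u$, with $x\in X$ and $\|u\|_{C^{1/2}}\le1$, are uniformly bounded and equicontinuous. Hence $(T_{\mu_i}-T_\mu)u\to0$ in the supremum norm, uniformly in such $u$. These functions have uniformly bounded Lipschitz constants, and the H\"older seminorm satisfies $[g]_{1/2}^2\le2\|g\|_\infty\Lip(g)$.
\end{proof}

By standard perturbation theory~\cite[Chapter IV, \S3]{kato}, the nonzero eigenvalues therefore move continuously with $\mu$, counting multiplicity. In particular, each $\lambda_j$ and each $|\eta_j|$ is continuous. So is the Riesz projection in $C^{1/2}(X)$ of any finite group of nonzero eigenvalues that is separated from the rest of the spectrum.

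\section{Sign Changes on the Circle}

Let $S^1=\R/2\pi\mathbb Z$, with the geodesic distance. For a function $u$ put $u^*(x)=u(x+\pi)$, and for a measure $\sigma$ let $\sigma^*$ be its image under $x\mapsto x+\pi$.

Let $\mathcal W$ be the space of continuous functions on $S^1$ whose second distributional derivative is a finite signed measure. Such a function is Lipschitz and has one-sided derivatives everywhere. We write $u'$ for the right derivative. It is right-continuous, its left limits are the left derivatives, and $u'(b)-u'(a)=u''((a,b])$. A zero of $u$ is \emph{transversal} if the two one-sided derivatives there are nonzero and have the same sign.

\begin{definition}
For a function $g$ on $S^1$, let $Z(g)$ be the supremum of the numbers $2k$ for which there are points $x_1<\cdots<x_{2k}<x_{2k+1}=x_1+2\pi$ with $(-1)^jg(x_j)>0$ for $1\le j\le 2k$. For a signed measure $\sigma$, define $Z(\sigma)$ in the same way, using the condition $(-1)^j\sigma((x_j,x_{j+1}])>0$. If there are no such points, the value is $0$.
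\end{definition}

The count $Z(g)$ is lower semicontinuous under pointwise convergence. If a function alternates around a level $c$, then its increments alternate in sign. This gives Rolle's inequalities
\begin{equation}\label{eq:rolle}
Z(u-c)\le Z(u')\quad\text{and}\quad Z(u'-c)\le Z(u'')\qquad(u\in\mathcal W,\ c\in\R).
\end{equation}

\begin{lemma}\label{lem:trans}
Suppose $u\in\mathcal W$ satisfies $2\le Z(u)<\infty$ and $Z(u'')\le Z(u)$. Then $u$ has exactly $Z(u)$ zeros, all transversal. Furthermore, $Z(v)=Z(u)$ for all $v$ sufficiently close to $u$ in $\Lip(S^1)$.
\end{lemma}

\begin{proof}
Choose $2k=Z(u)$ points at which $u$ alternates in sign. Let $z$ be a zero between two consecutive ones, $a<z<b$. Replacing $u$ by $-u$ if necessary, we have $u(a)<0<u(b)$. There are points $y_1\in(a,z)$ and $y_2\in(z,b)$ where $u'>0$. The other $2k-1$ arcs contain points where $u'$ has the signs $-,+,\ldots,-$ in turn. For small $\varepsilon>0$, the function $u'-\varepsilon$ has the same signs at these $2k+1$ points.

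If a one-sided derivative at $z$ were nonpositive, then $u'-\varepsilon$ would be negative somewhere in $(y_1,y_2)$. By~\eqref{eq:rolle} this would give $Z(u'')\ge2k+2$, a contradiction. So every zero in $(a,b)$ is a transversal upward crossing, and there is exactly one. The last assertion holds because $u'$ has constant sign and is bounded away from $0$ near each zero.
\end{proof}

\chapter{MDS of the Circle with an Arbitrary Measure}\label{ch:circle}

Throughout this chapter $\mu$ is an arbitrary Borel probability measure on $S^1$. We first rewrite the eigenvalue problem as a differential equation that couples antipodal points. From it we deduce the oscillation theorem and then convexity. We end with an explicit example.

\section{The Eigenvalue Equation}

\begin{lemma}\label{lem:ode}
If $v\in L^2(\mu)$ has mean zero, then $(Tv)''=2\pi(v\mu)^*$. If $v$ is also continuous, then
\begin{equation}\label{eq:vd}
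Z(Tv)\le Z((Tv)'')\le Z(v).
\end{equation}
A nonzero continuous function $u$ is an eigenfunction for $\eta\ne0$ if and only if
\begin{equation}\label{eq:ode}
\eta\,u''=2\pi(u\mu)^*.
\end{equation}
\end{lemma}

\begin{proof}
The second derivative of $x\mapsto\frac12d^2(x,y)$ is $1-2\pi\delta_{y+\pi}$. The constant $1$ contributes nothing to the second derivative of~\eqref{eq:T}, since $v$ has mean zero. This proves the formula. An arc on which $v\mu$ has positive (or negative) mass contains a point where $v$ is positive (or negative). Together with~\eqref{eq:rolle}, this gives~\eqref{eq:vd}.

Eigenfunctions have mean zero, so they satisfy~\eqref{eq:ode}. Conversely, integrating~\eqref{eq:ode} over $S^1$ shows that $u$ has mean zero. Then $Tu-\eta u$ has vanishing second derivative and mean zero, so it vanishes.
\end{proof}

\section{Oscillation of the Eigenfunctions}

For $r>0$, let $E_r$ be the sum of the eigenspaces for $r$ and $-r$.

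\begin{lemma}\label{lem:Er}
Every nonzero $u\in E_r$ satisfies the hypotheses of Lemma~\ref{lem:trans}, and $Z(u)$ is the same for all such $u$.
\end{lemma}

\begin{proof}
Let $V\subseteq L^2(\mu)$ be the finite-dimensional space spanned by the constants and by all $E_s$ with $s\ge r$. Trigonometric polynomials are dense in $L^2(\mu)$, so their orthogonal projections fill $V$. Choose a trigonometric polynomial $g$ whose projection is $u$. Then $g$ has mean zero, and $r^{-2i}T^{2i}g\to u$ in $L^2(\mu)$. Applying $T^2$ once more shows that the convergence is uniform. By~\eqref{eq:vd} we get $Z(u)\le Z(g)<\infty$.

Since $u$ is nonzero in $L^2(\mu)$ and has mean zero, $Z(u)\ge2$. Since $u=r^{-2}T(Tu)$, we have $Z(u'')\le Z(Tu)\le Z(u)$. So Lemma~\ref{lem:trans} applies. It shows that $Z$ is locally constant on the projective space of $E_r$, which is connected.
\end{proof}

\begin{theorem}\label{thm:osc}
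Let $\mu$ be a Borel probability measure on $S^1$, and let $k\ge1$.
\begin{enumerate}[(i)]
\item If $j\in\{2k-1,2k\}$ and $\eta_j\ne0$, then $\eta_j$ has sign $(-1)^{k+1}$, and each of its eigenfunctions has exactly $2k$ zeros, all transversal.
\item If $\eta_{2k}\ne0$, then $|\eta_{2k}|>|\eta_{2k+1}|$.
\item Let $V_k$ be the span of the eigenfunctions of the nonzero eigenvalues among $\eta_1,\ldots,\eta_{2k}$. For every $u\in V_k$ and $c\in\R$, the numbers $Z(u'')$, $Z(u'-c)$ and $Z(u-c)$ are at most $2k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu_0$ be the uniform measure and $\mu_t=(1-t)\mu_0+t\mu$ for $0\le t\le1$. Write $T_t$ and $\eta_j(t)$ for the corresponding operators and eigenvalues. By~\eqref{eq:ode}, $\eta_{2k-1}(0)=\eta_{2k}(0)=(-1)^{k+1}/k^2$, with eigenfunctions $\cos kx$ and $\sin kx$. For $t<1$ the measure $\mu_t$ has full support, so $T_t$ is injective on functions of mean zero by Lemma~\ref{lem:ode}. Hence no $\eta_j(t)$ vanishes for $t<1$.

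Fix $j\in\{2k-1,2k\}$ with $\eta_j(1)\ne0$. Then $r(t)=|\eta_j(t)|$ is continuous and positive on $[0,1]$. Let $N(t)$ be the number of zeros of the nonzero elements of $E_{r(t)}$ for $T_t$. We claim that $N$ is locally constant. Let $t_i\to t$, and choose eigenfunctions $u_i$ for $\eta_j(t_i)$ with $\|u_i\|_\infty=1$. They are uniformly Lipschitz. Along a subsequence, $u_i\to u$ uniformly and $\eta_j(t_i)\to\pm r(t)$. As an operator from $C(S^1)$ to $\Lip(S^1)$, $T_t$ is a polynomial in $t$. So $u_i=\eta_j(t_i)^{-1}T_{t_i}u_i$ converges in $\Lip(S^1)$, and $u$ is an eigenfunction of $T_t$ for $\pm r(t)$. By Lemmas~\ref{lem:trans} and~\ref{lem:Er}, $N(t_i)=N(t)$ for large $i$ in the subsequence. This proves the claim, and therefore $N(1)=N(0)=2k$.

We have now counted the zeros for every measure. Part (ii) follows, since $|\eta_{2k}|=|\eta_{2k+1}|=r>0$ would give $E_r$ two different zero counts.

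For $t<1$, part (ii) separates the pair $\{\eta_{2k-1}(t),\eta_{2k}(t)\}$ in absolute value from all other eigenvalues. So this pair moves continuously in $\R\setminus\{0\}$, and both members keep the sign $(-1)^{k+1}$. As $t\to1$, the number $\eta_j(1)$ is a limit of eigenvalues of $T_t$. By (ii) at $t=1$ and the continuity of the absolute values, these eigenvalues eventually belong to the $k$th pair. This completes (i).

For (iii), note that $T$ is invertible on $V_k$. Given $v\in V_k\setminus\{0\}$, let $r$ be the smallest number for which the component $v_r$ of $v$ in $E_r$ is nonzero. Then $r^{2i}T^{-2i}v\to v_r$ in the finite-dimensional space $V_k$. By~\eqref{eq:vd} and Lemma~\ref{lem:trans}, for large $i$,
\[
Z(v)\le Z(T^{-2i}v)=Z(v_r)\le2k.
\]
Now take $v=T^{-1}u$, and apply~\eqref{eq:vd} and~\eqref{eq:rolle}.
\end{proof}

\begin{remark}
Part (iii) gives the negative eigenvalues a geometric role. If the first $2k$ eigenfunctions of both signs are used as coordinates, then the resulting curve crosses no hyperplane of $\R^{2k}$ more than $2k$ times. It shares this property with the trigonometric moment curve, whatever the measure.
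\end{remark}

\section{Convexity of the Planar Embedding}

\begin{lemma}\label{lem:rank}
We have $\lambda_2>0$ if and only if $\supp\mu$ is not contained in a closed half circle. In that case $\lambda_1=\eta_1$ and $\lambda_2=\eta_2$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:osc}, it suffices to show that $T$ has rank at most one exactly when the support lies in a closed half circle. A closed half circle is isometric to an interval, which gives one direction.

If the rank is at most one, then $\delta K_\mu=d^2$ shows that the support is isometric to a compact subset of $\R$. Let $p,q$ be its extreme points. Every point of the support lies on a shortest arc from $p$ to $q$, and this arc is unique unless $d(p,q)=\pi$. In the latter case, points in the interiors of different arcs, at distances $s,s'\in(0,\pi)$ from $p$, would satisfy $|s-s'|=\min(s+s',2\pi-s-s')$. This is impossible.
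\end{proof}

\begin{theorem}\label{thm:convex}
Suppose $\supp\mu$ is not contained in a closed half circle. Then $f_2$ is a homeomorphism from $S^1$ onto the boundary of a convex body with the origin in its interior. Furthermore, $|f_2'(x)|\ge1$ for all $x$.
\end{theorem}

\begin{proof}
Write $\gamma=f_2$ and $u_a=\langle a,\gamma\rangle$ for $a\in\R^2\setminus\{0\}$. These are the nonzero elements of $V_1$. They have mean zero, so $2\le Z(u_a)\le Z(u_a'')\le2$. By Lemma~\ref{lem:trans}, each $u_a$ has exactly two zeros, both transversal.

\emph{Injectivity.} Let $w$ be a convex combination of the two one-sided derivatives of $\gamma$ at $x$. If $\det(\gamma(x),w)=0$, then some $a\ne0$ is orthogonal to both vectors, and $x$ is a zero of $u_a$ that is not transversal. So $\det(\gamma,\gamma')$ and its left limits are nonzero and have the same sign. This sign is locally constant, hence constant. Therefore $\gamma$ avoids the origin, and its polar angle is strictly monotone. Each line through the origin is met exactly twice, so $\gamma$ winds once and is injective.

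\emph{Convexity.} Fix $x$, and choose $a\ne0$ with $u_a'(x)=0$. If $u_a'$ took the signs $+,-,+$ in this order on $(x,x+2\pi)$, then $Z(u_a'-\varepsilon)\ge4$ for small $\varepsilon>0$, contrary to Theorem~\ref{thm:osc}(iii). The order $-,+,-$ is excluded in the same way. After possibly replacing $a$ by $-a$, the function $u_a$ is therefore first nondecreasing and then nonincreasing on $[x,x+2\pi]$. It attains its minimum at $x$. Thus $\gamma(x)$ lies on the boundary of the convex hull $\Omega$ of $\gamma(S^1)$. Since $\gamma$ winds around the origin, $\Omega$ is a convex body with the origin in its interior. A continuous injection from $S^1$ to the topological circle $\partial\Omega$ is onto.

\emph{Speed.} Fix $x$. Choose a unit vector $a$ such that
\[
v=T^{-1}u_a=a_1\lambda_1^{-1/2}\phi_1+a_2\lambda_2^{-1/2}\phi_2
\]
vanishes at $x+\pi$, and put $u=u_a$. The function $v$ has exactly two zeros, both transversal. So we may choose the sign of $a$ such that $v^*<0$ on an arc $(x,y)$ and $v^*>0$ on $(y,x+2\pi)$. Since $u''=2\pi v^*\mu^*$, the function $u'$ attains its maximum $L>0$ at $x$. Integrating by parts,
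\[
-\frac1{2\pi}\int_{S^1}u'\,(u^*)'\,dx=\int u^*v^*\,d\mu^*=\int uv\,d\mu=|a|^2=1.
\]
Since $\int u'\,dx=0$, it follows that
\[
0\le\frac1{2\pi}\int_{S^1}(L-u')\big(L-(u^*)'\big)\,dx=L^2-1.
\]
Hence $|\gamma'(x)|\ge u'(x)=L\ge1$.
\end{proof}

\begin{corollary}\label{cor:cycle}
Consider a cycle graph with positive edge lengths, each less than half of the total length. Classical MDS of its shortest path metric places the vertices at distinct points of $\R^2$, all on the boundary of their convex hull. Sorting them by polar angle recovers the cyclic order, up to reversal.
\end{corollary}

\begin{proof}
After rescaling, the vertices form a subset of $S^1$ that is not contained in a closed half circle. Apply Theorem~\ref{thm:convex} to the uniform measure on this subset.
\end{proof}

\section{An Example: Two Half Circles with Different Masses}

We now solve the case singled out in~\cite{kassab}.

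\begin{proposition}\label{prop:example}
Let $\mu$ have density $\frac2{3\pi}$ on $(0,\pi)$ and $\frac1{3\pi}$ on $(\pi,2\pi)$. The eigenvalues of sign $\sigma=\pm1$ are the numbers $\sigma\sqrt2\,\pi^2/(6s^2)$, where $s$ runs over the positive solutions of the two equations
\[
\tan s=\pm(17+12\sqrt2)^{\sigma}\tanh s.
\]
With $\omega=2s/\pi$, the corresponding eigenfunction is given for $|t|\le\frac\pi2$ by
\[
u(\tfrac\pi2+t)=A\,c(\omega t)+B\,C(\omega t),\qquad u(\tfrac{3\pi}2+t)=\sigma\sqrt2\,\big(B\,C(\omega t)-A\,c(\omega t)\big).
\]
Here $(c,C)=(\sin,\sinh)$ for the equation with $+$, and $(c,C)=(\cos,\cosh)$ for the equation with $-$. The ratio $A:B$ is determined by the continuity of $u$.
\end{proposition}

\begin{proof}
Put $P(t)=u(\frac\pi2+t)$ and $Q(t)=u(\frac{3\pi}2+t)/\sqrt2$, and write $\eta=2\sqrt2\,\sigma/(3\omega^2)$. Equation~\eqref{eq:ode} says that $u$ is $C^1$, that $P''=\sigma\omega^2Q$, and that $Q''=\sigma\omega^2P$. The reflection $x\mapsto\pi-x$ preserves $\mu$, so we may take $P$ and $Q$ both odd or both even. This gives the stated form of $u$. With $\alpha=1+\sigma\sqrt2$ and $\beta=1-\sigma\sqrt2$, the $C^1$ condition reads
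\[
\alpha A\cos s+\beta B\cosh s=0,\qquad\pm\beta A\sin s+\alpha B\sinh s=0,
\]
with $+$ in the odd case and $-$ in the even case. A nonzero solution exists exactly when $\tan s=\pm(\alpha/\beta)^2\tanh s$, and $(\alpha/\beta)^2=(17+12\sqrt2)^\sigma$.
\end{proof}

Numerically, the double eigenvalue $1$ of the uniform circle splits into $\lambda_1\approx0.983$ and $\lambda_2\approx0.906$.

\chapter{Realization of Convex Curves}\label{ch:real}

In this chapter we prove the converse of Theorem~\ref{thm:convex}. Throughout, $\Omega$ is a convex body with the origin in its interior. We first translate the problem into the search for a special parametrization of $\partial\Omega$. We then prove uniqueness, which is used in the proof of existence.

\section{Antipodal Parametrizations}

\begin{definition}
An \emph{antipodal parametrization} of $\partial\Omega$ is a counterclockwise homeomorphism $\gamma\colon S^1\to\partial\Omega$ such that
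\begin{equation}\label{eq:anti}
\gamma''=\gamma^*\,\nu
\end{equation}
for some finite nonnegative measure $\nu$ on $S^1$.
\end{definition}

In words, the acceleration at each time is a nonnegative multiple of the position half a period later. The total mass $|\nu|$ is positive, since $\gamma$ is not constant.

\begin{lemma}\label{lem:dictionary}
Let $\gamma$ be an antipodal parametrization and $\mu=\nu^*/|\nu|$. Then $\lambda_1=\lambda_2=2\pi/|\nu|$, and $\gamma=Af_2$ for an invertible matrix $A$. In particular $|\gamma'|$ is bounded above and away from zero. Conversely, if a measure $\mu$ has $\lambda_1=\lambda_2>0$ and $A$ is invertible, then $Af_2$ satisfies~\eqref{eq:anti} with $\nu=2\pi\mu^*/\lambda_1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ode}, the two coordinates of $\gamma$ are eigenfunctions for $2\pi/|\nu|$. They are linearly independent, and each has exactly two zeros. By Theorem~\ref{thm:osc} they span $V_1$. The lower bound on the speed comes from Theorem~\ref{thm:convex}. The converse is~\eqref{eq:ode}.
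\end{proof}

The next lemma provides a conserved quantity, and with it the compactness that we need.

\begin{lemma}\label{lem:apriori}
Let $\gamma$ be an antipodal parametrization, and suppose $r\le|z|\le R$ for all $z\in\partial\Omega$, where $r>0$.
\begin{enumerate}[(i)]
\item The function $\det(\gamma',\gamma^*)$ is continuous and positive.
\item The function $W=\det(\gamma',\gamma^*)+\det((\gamma^*)',\gamma)$ is a positive constant.
\item We have $|\gamma'|\le2R^2/r$ and $|\nu|\le16R^2/r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The jumps of $\gamma'$ are parallel to $\gamma^*$, which gives continuity in (i). Fix $x$ and let $g(y)=\det(\gamma'(y),\gamma^*(x))$. Its derivative is the measure $\det(\gamma^*(y),\gamma^*(x))\,\nu(dy)$. This measure has no atom at $x$, is nonpositive on an arc starting at $x$, and is nonnegative on the complementary arc. So $g$ is maximal at $x$. Since $g$ has integral zero and does not vanish identically,
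\begin{equation}\label{eq:max}
\det(\gamma'(x),\gamma^*(x))=\max_y\,\det(\gamma'(y),\gamma^*(x))>0.
\end{equation}

The second term of $W$ is the first term shifted by $\pi$, so it is positive too. In the distributional derivative of $W$, the terms $\det(\gamma'',\gamma^*)$ and $\det((\gamma^*)'',\gamma)$ vanish by~\eqref{eq:anti}, and the other two cancel. This proves (ii).

The length of $\partial\Omega$ is at most $2\pi R$. Hence $2\pi W=2\int\det(\gamma',\gamma^*)\,dx\le4\pi R^2$. Given $y$, choose $x$ such that $\gamma^*(x)$ points in the direction of $\gamma'(y)$ rotated by $+\pi/2$. Then~\eqref{eq:max} gives $r|\gamma'(y)|\le W\le2R^2$. Finally, by~\eqref{eq:anti} each coordinate of $\gamma'$ is monotone on two complementary arcs, so its total variation is at most $4\sup|\gamma'|$. Therefore $r|\nu|\le\int|\gamma^*|\,d\nu\le16R^2/r$.
\end{proof}

\section{Uniqueness}

\begin{proposition}\label{prop:unique}
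Any two antipodal parametrizations of $\partial\Omega$ differ by a rotation of $S^1$.
\end{proposition}

\begin{proof}
Write them as $\gamma$ and $\tilde\gamma=\gamma\circ h$, where $h\colon\R\to\R$ is increasing and $h(x+2\pi)=h(x)+2\pi$. Both speeds are bounded above and away from zero. Comparing arc lengths, we see that $h$ is bi-Lipschitz, and so $\tilde\gamma'=h'\cdot(\gamma'\circ h)$ almost everywhere. Put
\[
k(x)=h(x+\pi)-h(x)-\pi.
\]
Then $|k|<\pi$ and $k(x+\pi)=-k(x)$. We claim that $h$ is locally concave where $k>0$, and locally convex where $k<0$.

Suppose $k(x_0)>0$. Put $s_0=h(x_0)$ and
\[
b_1=\gamma^*(s_0)=\gamma(s_0+\pi),\qquad b_2=\tilde\gamma^*(x_0)=\gamma(s_0+\pi+k(x_0)).
\]
The one-sided derivatives of $\tilde\gamma$ at $x_0$ are positive multiples of the one-sided derivatives $e_\pm$ of $\gamma$ at $s_0$. Applying Lemma~\ref{lem:apriori}(i) to both parametrizations gives $\det(e_\pm,b_1)>0$ and $\det(e_\pm,b_2)>0$. On the other hand $\det(e_+,\gamma(s_0))<0$, because $\gamma$ runs counterclockwise. So the set of $s\in(s_0,s_0+2\pi)$ with $\det(e_+,\gamma(s))>0$ is an open interval, over which the polar angle of $\gamma$ increases by $\pi$. It contains both $s_0+\pi$ and $s_0+\pi+k(x_0)$. Therefore $\det(b_1,b_2)>0$.

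Let $b=b_1+b_2$, so that $\det(b_1,b)>0>\det(b_2,b)$. By~\eqref{eq:anti}, the function $\det(\gamma',b)$ is nondecreasing near $s_0$, and $\det(\tilde\gamma',b)$ is nonincreasing near $x_0$. Both are positive there. Thus
\[
h'(x)=\frac{\det(\tilde\gamma'(x),b)}{\det(\gamma'(h(x)),b)}
\]
agrees almost everywhere near $x_0$ with a nonincreasing function, and $h$ is concave there. If $k(x_0)<0$, the same argument gives $\det(b_1,b_2)<0$, and both monotonicities are reversed. This proves the claim.

It follows that $k$ is convex on each component of $\{k>0\}$. Such a component is a bounded interval at whose endpoints $k$ vanishes, which is impossible. So $k\le0$, and hence $k=0$. Now $\tilde\gamma^*=\gamma^*\circ h$, and $h'$ is $\pi$-periodic. The constants of Lemma~\ref{lem:apriori}(ii) therefore satisfy $\tilde W=h'W$ almost everywhere. So $h'$ is constant, and it must equal $1$.
\end{proof}

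\section{Existence}

\begin{proposition}\label{prop:polygon}
If $\Omega$ is a polygon with an odd number of vertices, then $\partial\Omega$ has an antipodal parametrization.
\end{proposition}

\begin{proof}
Let $v_1,\ldots,v_N$ be the vertices in counterclockwise order, with $N=2l+1$ and indices taken modulo $N$. For $\tau$ in the open simplex $\Delta=\{\tau_i>0,\ \sum_i\tau_i=2\pi\}$, let $\gamma_\tau$ start at $v_1$ at time $0$ and traverse the edge $[v_i,v_{i+1}]$ with constant velocity $w_i=(v_{i+1}-v_i)/\tau_i$. Let $x_i$ be the time at which it visits $v_i$, and put
\[
b_i=\gamma_\tau(x_i+\pi),\qquad F_i(\tau)=\det(w_i-w_{i-1},b_i).
\]
The vectors $w_i-w_{i-1}$ and $b_i$ never vanish. We have
\[
\sum_iF_i=\int\det(\gamma_\tau'',\gamma_\tau^*)=-\int\det(\gamma_\tau',(\gamma_\tau^*)')\,dx=0,
\]
because the last integrand changes sign under $x\mapsto x+\pi$. So $F$ is a continuous map from $\Delta$ to a vector space of the same dimension $N-1$. Consider the open set
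\[
U=\{\tau\in\Delta:\langle w_i-w_{i-1},b_i\rangle>0\text{ for all }i\}.
\]
The zeros of $F$ in $U$ are exactly the $\tau$ for which $\gamma_\tau$ is an antipodal parametrization. We show that the Brouwer degree $\deg(F,U,0)$ is defined and nonzero.

First we deform $\Omega$ to a regular polygon, through convex $N$-gons with the origin in their interiors. For fixed outer normals, the edge lengths are linear in the support numbers, and they are positive when all support numbers equal $1$. So we may move the support numbers linearly to $1$, and then move the angles of the normals linearly to equal spacing.

Along this path, indexed by $t\in[0,1]$, the set of pairs $(t,\tau)$ with $\tau\in U$ and $F(\tau)=0$ is compact. Indeed, the speed bound in Lemma~\ref{lem:apriori}(iii) keeps every $\tau_i$ bounded away from zero. At a limit point, the nonzero vectors $w_i-w_{i-1}$ and $b_i$ are parallel and have nonnegative inner product, so this inner product is positive. By the general homotopy invariance of the degree~\cite{gd}, it suffices to treat the regular polygon centered at the origin.

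For that polygon take $\tau_i=2\pi/N$ for all $i$. Then $b_i$ is the midpoint of the edge $[v_{i+l},v_{i+l+1}]$. Both $b_i$ and $w_i-w_{i-1}$ are positive multiples of $-v_i$, so $\tau$ is a zero of $F$ in $U$. By Proposition~\ref{prop:unique} it is the only one. No $b_i$ is a vertex, so $F$ is smooth near $\tau$. Vary the times $x_i$ with velocities $\xi_i$, so that $\dot\tau_i=\xi_{i+1}-\xi_i$. Then
\[
\dot w_i=-\frac{\dot\tau_i}{\tau_i}\,w_i,\qquad\dot b_i=\Big(\xi_i-\frac{\xi_{i+l}+\xi_{i+l+1}}2\Big)w_{i+l},
\]
and hence
\[
\dot F_i=\alpha\,(2\xi_i-\xi_{i-1}-\xi_{i+1})+\beta\,(2\xi_i-\xi_{i+l}-\xi_{i+l+1}).
\]
Here $\alpha=\frac N{2\pi}\det(w_i,b_i)$ is positive by Lemma~\ref{lem:apriori}(i). The number $\beta=\frac12\det(w_i-w_{i-1},w_{i+l})$ is a positive multiple of $\det(b_i,w_{i+l})>0$. If $\dot F=0$ and $\xi_i$ is maximal, then $\xi_{i-1}=\xi_i=\xi_{i+1}$. So $\xi$ is constant and $\dot\tau=0$. The zero is therefore nondegenerate, and the degree is $\pm1$.
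\end{proof}

\begin{theorem}\label{thm:minkowski}
Let $\Omega$ be a convex body with the origin in its interior. There is a Borel probability measure $\mu$ on $S^1$ such that $\lambda_1=\lambda_2>0$ and $\partial\Omega=Af_2(S^1)$ for some invertible matrix $A$. This measure is unique up to isometries of $S^1$.
\end{theorem}

\begin{proof}
Choose polygons $\Omega_i\to\Omega$ in the Hausdorff distance. After cutting off a small corner where necessary, each has an odd number of vertices. Let $\gamma_i$ be their antipodal parametrizations, with measures $\nu_i$. By Lemma~\ref{lem:apriori}(iii), along a subsequence $\gamma_i\to\gamma$ uniformly and $\nu_i\to\nu$ weakly. Then $\gamma(S^1)=\partial\Omega$ and $\gamma''=\gamma^*\nu$. In particular $\nu\ne0$.

Put $\mu=\nu^*/|\nu|$. By Lemmas~\ref{lem:cont} and~\ref{lem:dictionary}, $\lambda_1(\mu)=\lambda_2(\mu)=2\pi/|\nu|$. The coordinates of $\gamma$ are linearly independent eigenfunctions for this eigenvalue, whose eigenspace is two-dimensional by Theorem~\ref{thm:osc}(ii). Hence $\gamma=Af_2$ with $A$ invertible.

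Now let $\mu$ be any measure as in the statement. By Theorem~\ref{thm:convex} and Lemma~\ref{lem:dictionary}, $Af_2$ is an antipodal parametrization of $\partial\Omega$, possibly after a reflection of $S^1$. It determines $\mu$ through~\eqref{eq:anti}, so uniqueness follows from Proposition~\ref{prop:unique}.
\end{proof}

Thus MDS is a bijection from measures on $S^1$ with a double top eigenvalue, modulo isometries, to convex bodies with the origin in their interior, modulo $GL_2(\R)$.

\chapter{MDS in Higher Dimensions}\label{ch:higher}

We first show that Theorem~\ref{thm:convex} has no analogue on any other closed manifold. We then show that on spheres the full MDS map nevertheless obeys sharp bounds.

\section{Finitely Many Coordinates}

Let $M$ be a smooth closed connected Riemannian manifold of dimension at least two. For $p,q\in M$ put $F=d^2(p,\cdot)-d^2(q,\cdot)$. By~\eqref{eq:T}, an eigenfunction $\phi$ for $\lambda\ne0$ satisfies
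\begin{equation}\label{eq:bisector}
\lambda\,(\phi(p)-\phi(q))=-\tfrac12\int(F-c)\,\phi\,d\mu
\end{equation}
for every constant $c$. So a measure carried by a level set of $F$ cannot separate $p$ from $q$. We find such a measure with infinitely many positive eigenvalues, and then smooth it without separating the two points.

\begin{lemma}\label{lem:level}
There are distinct points $p,q\in M$, a constant $c$, and a probability measure $\mu_0$ with support $Y\subseteq\{F=c\}$, such that $F$ is smooth with nonzero gradient near $Y$, and $T_{\mu_0}$ has infinitely many positive eigenvalues.
\end{lemma}

\begin{proof}
Choose $x,y$ such that $L=d(x,y)$ is the diameter of $M$. Let $\Gamma$ be the compact set of unit speed minimizing geodesics from $x$ to $y$. We use the one-sided first variation formula: if smooth curves $\alpha,\beta$ start at $x,y$ with velocities $v,w$, then as $t\downarrow0$,
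\[
d(\alpha(t),\beta(t))=L+t\,\ell(v,w)+o(t),\qquad\ell(v,w)=\min_{\sigma\in\Gamma}\big(\langle\sigma'(L),w\rangle-\langle\sigma'(0),v\rangle\big).
\]
This is the formula for the distance from a compact set~\cite[Section 4.5]{bbi}, applied to the diagonal of $M\times M$. With the continuous function $\Phi(v,w)=\ell(v,w)-\ell(v,0)-\ell(0,w)$, we obtain
\begin{equation}\label{eq:mixed}
d^2(\alpha(t),\beta(t))-d^2(\alpha(t),y)-d^2(x,\beta(t))+d^2(x,y)=2L\,\Phi(v,w)\,t+o(t).
\end{equation}

Fix $\sigma_0\in\Gamma$, and put $a=\sigma_0'(0)$ and $b=\sigma_0'(L)$. Then
\[
\Phi(a,b)=\min_{\sigma\in\Gamma}\Big[\big(1-\langle\sigma'(0),a\rangle\big)+\big(\langle\sigma'(L),b\rangle-\ell(0,b)\big)\Big].
\]
Both terms are nonnegative, and the first vanishes only for $\sigma=\sigma_0$. For $\sigma=\sigma_0$ the second is at least $1$, because the maximality of $L$ gives $\ell(0,b)\le0$. Hence $\Phi(a,b)>0$.

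Let $p=\sigma_0(L/2)$, which lies in the cut locus of neither $x$ nor $y$. The function $d^2(\cdot,x)-d^2(\cdot,y)$ is smooth near $p$, vanishes at $p$, and has gradient $2L\sigma_0'(L/2)$ there. Since $\dim M\ge2$, its zero set contains a smooth curve $q(s)$ with $q(0)=p$ and with $q'(0)\neq0$ orthogonal to $\sigma_0$. The function $F_s=d^2(p,\cdot)-d^2(q(s),\cdot)$ then satisfies $F_s(x)=F_s(y)$. For small $s$ it is smooth near $x$ and $y$, and
\[
\nabla F_s(x)=2\big(\exp_x^{-1}q(s)-\exp_x^{-1}p\big).
\]
By the Gauss lemma, $s^{-1}\nabla F_s(x)$ converges as $s\to0$ to a nonzero vector orthogonal to $a$. Likewise $s^{-1}\nabla F_s(y)$ converges to a nonzero vector orthogonal to $b$.

Fix a small $s>0$, and put $q=q(s)$ and $c=F_s(x)$. The level set $\{F=c\}$ is a smooth hypersurface near $x$ and near $y$. It has tangent vectors $v,w$ at these points which are so close to $a,b$ that $\Phi(v,w)>0$. Choose short compact arcs $\alpha,\beta$ in the level set with these initial velocities. Let $Y$ be their union, and let $\mu_0$ be any probability measure with support $Y$.

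Suppose $T_{\mu_0}$ had only $m<\infty$ positive eigenvalues. Then $\langle f_m(z),f_m(z')\rangle-K_{\mu_0}(z,z')$ is a continuous kernel with a positive semi-definite operator. So there is a map $g$ from $Y$ to Hilbert space with
\[
d^2(z,z')=|f_m(z)-f_m(z')|^2-\|g(z)-g(z')\|^2\qquad(z,z'\in Y);
\]
compare~\cite[Remark 4.7]{kst}. Since $f_m$ is Lipschitz, this identity forces $g$ to be Lipschitz. The left side of~\eqref{eq:mixed} then equals
\[
-2\big\langle f_m(\alpha(t))-f_m(x),\,f_m(\beta(t))-f_m(y)\big\rangle+2\big\langle g(\alpha(t))-g(x),\,g(\beta(t))-g(y)\big\rangle,
\]
which is $O(t^2)$. This contradicts $\Phi(v,w)>0$.
\end{proof}

\begin{theorem}\label{thm:only}
Let $M$ be a closed connected Riemannian manifold of dimension at least two. There are distinct points $p,q\in M$ such that, for every $m$, some smooth positive probability density has $\lambda_m>0$ and $f_m(p)=f_m(q)$.

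Consequently, circles are the only closed connected Riemannian manifolds of positive dimension on which some $f_m$ is injective for all smooth positive densities.
\end{theorem}

\begin{proof}
Take $p,q,c,Y,\mu_0$ from Lemma~\ref{lem:level}. Choose $k\ge m$ with $\lambda_k(\mu_0)>\lambda_{k+1}(\mu_0)$, and let $\phi_1,\ldots,\phi_k$ be the leading eigenfunctions for $\mu_0$. Let $\Psi_s$ be the local flow of $\nabla F/|\nabla F|^2$ near $Y$. For small $t\in\R^k$ define
\[
h_t\colon Y\to M,\qquad h_t(z)=\Psi_{\sum_it_i\phi_i(z)}(z),
\]
so that $F\circ h_t=c+\sum_it_i\phi_i$. Let $\mu_{t,\varepsilon}$ be obtained from the push-forward $(h_t)_\#\mu_0$ by running the heat flow for time $\varepsilon\ge0$. These measures depend weakly continuously on $(t,\varepsilon)$, and they have smooth positive densities for $\varepsilon>0$.

For $(t,\varepsilon)$ near $(0,0)$, let $\Pi_{t,\varepsilon}$ be the Riesz projection of the $k$ largest positive eigenvalues of $T_{\mu_{t,\varepsilon}}$. By Lemma~\ref{lem:cont} it is continuous in $(t,\varepsilon)$, and the functions $\Pi_{t,\varepsilon}\phi_j$ form a basis of its range. Define a continuous map $H$ into $\R^k$ by
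\[
H_j(t,\varepsilon)=\int(F-c)\,\Pi_{t,\varepsilon}\phi_j\;d\mu_{t,\varepsilon}.
\]
As $t\to0$, the function $(\Pi_{t,0}\phi_j)\circ h_t$ converges uniformly on $Y$ to $\phi_j$. Therefore
\[
H_j(t,0)=\sum_it_i\int\phi_i\cdot\big((\Pi_{t,0}\phi_j)\circ h_t\big)\,d\mu_0=t_j+o(|t|).
\]
So $\langle H(t,0),t\rangle>0$ on a small sphere about the origin, and the same holds for $H(\cdot,\varepsilon)$ when $\varepsilon>0$ is small. By Brouwer's theorem, $H(t,\varepsilon)=0$ for some $t$ inside this sphere.

For the measure $\mu_{t,\varepsilon}$, the function $F-c$ is orthogonal to the eigenfunctions of the $k$ largest positive eigenvalues. By~\eqref{eq:bisector}, $f_k(p)=f_k(q)$. The last assertion follows from this and Theorem~\ref{thm:convex}.
\end{proof}

\section{Spheres with Non-Uniform Measures}\label{sec:spheres}

Let $S^n$, $n\ge1$, be the unit sphere with its geodesic distance. Write $\mu^*$ for the image of $\mu$ under $x\mapsto-x$.

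\begin{theorem}\label{thm:sphere}
Let $\mu$ be a probability measure on $S^n$ with $\mu^*\le a\mu$ for some $a\ge1$. Then $f$ maps $\supp\mu$ into $\ell^2$, and for all $x,y\in\supp\mu$,
\[
a^{-1/2}\,\pi\,d(x,y)\le\|f(x)-f(y)\|^2\le a^{1/2}\,\pi\,d(x,y).
\]
\end{theorem}

\begin{proof}
Consider the kernel
\[
E(x,y)=\tfrac12d^2(-x,y)-\tfrac{\pi^2}8=\tfrac\pi2\arcsin\langle x,y\rangle+\tfrac12\arcsin^2\langle x,y\rangle.
\]
It is a power series in $\langle x,y\rangle$ with nonnegative summable coefficients, so it is positive semi-definite~\cite{schoenberg}. Also $\delta E=d\,(2\pi-d)$. Let $R\ge0$ be the operator on $L^2(\mu)$ whose kernel is $E$, centered in both variables with respect to $\mu$. Centering does not change $\delta E$.

For $u$ of mean zero put $G(x)=\int E(x,y)u(y)\,\mu(dy)$. Up to additive constants, $Ru(x)=G(x)$ and $Tu(x)=-G(-x)$. Both $Ru$ and $Tu$ have mean zero, so
\begin{equation}\label{eq:var}
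\|Ru\|^2=\Var_\mu(G),\qquad\|Tu\|^2=\Var_{\mu^*}(G).
\end{equation}
The hypothesis also gives $\mu\le a\mu^*$. Since $\Var_\mu(G)=\min_c\int(G-c)^2\,d\mu$, we conclude that $a^{-1}R^2\le T^2\le aR^2$. The square root is operator monotone (the L\"owner--Heinz inequality), and therefore
\begin{equation}\label{eq:heinz}
a^{-1/2}R\le|T|\le a^{1/2}R.
\end{equation}

Let $g$ be defined like $f$, using the absolute values of the negative eigenvalues. Every finite partial sum of the spectral expansion of $|T|$ has a continuous kernel and is bounded above by $a^{1/2}R$. By Mercer's theorem, $f$ and $g$ map $\supp\mu$ into $\ell^2$, and they satisfy the upper bound in
\begin{equation}\label{eq:sum}
a^{-1/2}d\,(2\pi-d)\le\|f(x)-f(y)\|^2+\|g(x)-g(y)\|^2\le a^{1/2}d\,(2\pi-d),
\end{equation}
where $d=d(x,y)$. In particular $f$ and $g$ are continuous. So the kernels $\langle f(x),f(y)\rangle\pm\langle g(x),g(y)\rangle$ of $|T|$ and $T$ are continuous. For the first, \eqref{eq:heinz} now gives the lower bound in~\eqref{eq:sum}. The second agrees with $K_\mu$ on the support, so
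\begin{equation}\label{eq:diff}
\|f(x)-f(y)\|^2-\|g(x)-g(y)\|^2=d^2.
\end{equation}
Adding~\eqref{eq:sum} and~\eqref{eq:diff}, and using $a\ge1$, proves the theorem.
\end{proof}

Taking $a=1$ extends the identity $\|f(x)-f(y)\|^2=\pi d(x,y)$ of~\cite{kst,lm} from the uniform measure to every antipodally symmetric measure. For hemispheres of masses $\frac23$ and $\frac13$ one takes $a=2$. The next result shows that both constants in Theorem~\ref{thm:sphere} are sharp.

\begin{proposition}
If $\mu$ has a smooth positive density $\rho$ on $S^n$, then for every $x$,
\[
\lim_{y\to x}\frac{\|f(x)-f(y)\|^2}{d(x,y)}=\pi\sqrt{\frac{\rho(-x)}{\rho(x)}}.
\]
\end{proposition}

\begin{proof}
Put $w(x)=\sqrt{\rho(-x)/\rho(x)}$. The kernel $E$ is smooth off the diagonal, and near the diagonal it equals $-\pi d$ plus a smooth function. Away from the origin, the Fourier transform of $-|v|$ on $\R^n$ is a positive multiple of $|\xi|^{-n-1}$. So $E$ defines a classical elliptic pseudodifferential operator of order $-n-1$. The centering terms are then smooth, and $R$ is such an operator as well. By~\eqref{eq:var}, $T^2-Rw^2R$ has finite rank and a smooth kernel.

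Seeley's theorem~\cite{seeley} states that a real power of a positive invertible classical elliptic operator of positive order, on a closed manifold, is again classical, and that its principal symbol is the same power of the original one. Apply it to $(T^2+\Pi)^{-1}$ and the power $-\frac12$, where $\Pi$ is the projection onto the finite-dimensional space $\ker T$ of smooth functions. We find that $|T|-w^{1/2}Rw^{1/2}$ has order $-n-2$. Its kernel $D$ is therefore symmetric and $C^1$, so $\delta D(x,y)=o(d(x,y))$. Hence
\[
\|f(x)-f(y)\|^2+\|g(x)-g(y)\|^2=2\pi w(x)\,d(x,y)+o(d(x,y)),
\]
and the result follows from~\eqref{eq:diff}.
\end{proof}

\chapter{Conclusion}\label{ch:concl}

We have described how the sampling measure affects MDS of the geodesic circle. The cyclic order, the convexity of the planar picture, the zero counts of the eigenfunctions and the signs of the eigenvalues do not depend on the measure. The affine shape of the convex curve can be prescribed freely. On every other closed connected manifold, some smooth positive density defeats any given finite number of coordinates. On spheres, the full embedding is controlled by the comparison between the measure and its antipodal image.

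Several questions remain. Theorem~\ref{thm:minkowski} identifies the planar pictures up to linear maps, while the speed bound in Theorem~\ref{thm:convex} shows that their Euclidean geometry is constrained.

\begin{question}
Which convex curves occur as $f_2(S^1)$ up to rigid motions?
\end{question}

Theorem~\ref{thm:only} uses level sets of positive dimension, so it leaves open the case of one-dimensional spaces with branching.

\begin{question}
For which finite metric graphs is there an $m$ such that $f_m$ is injective for every measure of full support?
\end{question}

Finally, Theorem~\ref{thm:sphere} does not cover all measures on spheres.

\begin{question}
Which measures of full support on $S^n$ make $f$ bi-Lipschitz with respect to $\sqrt d$? In particular, is a bound $\mu^*\le a\mu$ necessary?
\end{question}

\end{document}
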